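\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\dd}{\mathrm d}
\newcommand{\mbB}{\mathbf B}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cE}{\mathcal E}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\sY}{\mathsf Y}
\newcommand{\sP}{\mathsf P}
\newcommand{\sZ}{\mathsf Z}
\newcommand{\eps}{\varepsilon}

\title{\bf Unbiased Multilevel Shooting for Non-Anticipative Rough Control\\
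along a Lipschitz Field of Extremals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study continuous-time stochastic optimal control over all non-anticipative controls. The
noise is a rough path that may be degenerate and have memory, and its coefficient is not
controlled. We assume that the maximized Hamiltonian and the terminal cost have Lipschitz
gradients and that the optimal trajectory lies in a Lipschitz field of extremals, with suitably
integrable random constants. Cost is the number of exact calls to the coefficients and to a
conditional simulator of the uncontrolled system. We construct an unbiased estimator of the
optimal value whose variance and expected cost are bounded by the constants in these assumptions,
with no further dependence on the state dimension $n$. If the coefficients have one more
derivative, we do the same for the mean adjoint vector, which determines the optimal feedback,
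with variance $O(n^\delta)$ for any $\delta>0$. Accuracy $\eps$ therefore costs $O(\eps^{-2})$,
with no logarithmic loss, and this order is optimal. We verify the assumptions on arbitrary
horizons for linear-convex problems, including fully actuated ones with multiplicative
fractional noise of Hurst index in $(\frac13,\frac12)$, and for two classes of nonconvex problems.
\end{abstract}

\tableofcontents

\section{Introduction and main results}\label{sec:intro}

A controller that observes the noise can do better than one that commits to a plan, but its
decisions are much harder to compute. Dynamic programming describes them through a partial
differential equation, and the Pontryagin Maximum Principle (PMP) through a coupled
forward-backward system \cite{YZ}. Grid methods for either description have a cost exponential in
the state dimension. If the noise has memory, as fractional Brownian motion does, its past must
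also be added to the state. Scenario trees need no grid in space, but their size grows
exponentially with the number of time steps \cite{SN}.

Rough path theory offers a pathwise description of the adjoint vector \cite{DFG,Lew}. For Gaussian
rough paths and deterministic controls, Lew \cite{Lew} obtained a PMP in which the noise realizations
interact only through an expectation in the maximality condition. He used it to design a shooting
method that needs only sampled paths. The method is presented there without convergence
guarantees, and optimization over general non-anticipative controls is left open
\cite[Remark 1.2]{Lew}. The obstacle is that the expectation then becomes conditional. Each decision
depends on a conditional average over all later decisions, so the problem contains a continuum of
nested expectations.

We show that, when the shooting problem is well posed, this nesting does not change the order of
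the complexity: the optimal value is the mean of a random variable that has finite variance and can
be sampled at finite expected cost.

\textbf{Problem setting}. Let $\mbB$ be a geometric rough path adapted to a Brownian filtration,
and let $x_0\in\R^n$. We consider
\begin{equation}\label{OCP}\tag{OCP}
J^*=\inf_{u}\ \E\bigg[\int_0^Tf(t,x_t,u_t)\dd t+g(x_T)\bigg],
\qquad \dd x_t=b(t,x_t,u_t)\dd t+\sigma(x_t)\dd\mbB_t,
\end{equation}
where $u$ is adapted with values in $U\subseteq\R^m$. Set
$\mathsf H(t,x,u,p)=p\cdot b(t,x,u)-f(t,x,u)$, and let $\cH(t,x,p)$ be its maximum over $U$,
attained at $\hat u(t,x,p)$. With $\E_t$ the conditional expectation at time $t$, the
non-anticipative version of the system in \cite{Lew} is
\begin{equation}\label{eq:pmp}
\dd p_t=-\nabla_x\mathsf H(t,x_t,u_t,p_t)\dd t-\nabla\sigma(x_t)^\top p_t\,\dd\mbB_t,\qquad
p_T=-\nabla g(x_T),\qquad u_t=\hat u(t,x_t,\E_t[p_t]).
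\end{equation}
The adjoint equation is solved pathwise. Our structural assumption is that
$\E_t[p_t]=v(t,x_t)$ for an adapted random field $v$ that is Lipschitz in $x$. In the examples,
$-v$ is the gradient of the value function. The algorithm needs a bound on the Lipschitz constant of
$v$, and no other knowledge of it.

One unit of cost is one exact evaluation of the coefficients, one continuation of a noise path after
a given time, or one exact evaluation of the \emph{uncontrolled} flow along such a path
(Definition \ref{def:cost}).

\textbf{Main contributions}. The assumptions of the following theorem are stated in
Section \ref{sec:assumptions}.

\begin{theorem}[Non-anticipative control at the Monte Carlo rate]\label{thm:main}
Let Assumptions \ref{as:coef}, \ref{as:field} and \ref{as:int} hold. The constants below depend on
$T$, $|x_0|$ and the bounds in these assumptions, and not otherwise on the dimensions of the state,
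the control or the noise.
\begin{enumerate}[label=(\roman*)]
\item \textbf{Optimal value}: there is an estimator $\widehat J$ such that
\[
\E[\widehat J]=J^*,\qquad \E[\widehat J^{\,2}]\le C,\qquad \E[\mathrm{cost}(\widehat J)]\le C.
\]
\item \textbf{Adjoint vector}: if the coefficients are smooth in the sense of
Assumption \ref{as:coef}, then for every $\delta\in(0,1]$ there is an estimator $\widehat p$ such that
\[
\E[\widehat p\,]=\E[p_0]=v(0,x_0),\qquad \E[|\widehat p\,|^2]\le C_\delta\,n^\delta,\qquad
\E[\mathrm{cost}(\widehat p\,)]\le C_\delta .
\]
\item \textbf{Complexity}: for $\eps\in(0,1]$, averages of independent copies have root mean square
error $\eps$ at expected cost $C\eps^{-2}$ in (i) and $C_\delta n^\delta\eps^{-2}$ in (ii).
Conversely, there is a class of scalar problems with smooth coefficients and fixed constants on which
every randomized algorithm for either task has worst-case expected cost at least of order $\eps^{-2}$
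as $\eps\to0$.
\end{enumerate}
\end{theorem}

The central limit theorem thus gives asymptotically exact confidence intervals for $J^*$, with no bias
from a time grid or a policy class. If $\hat u$ is Lipschitz in $p$, the optimal action
$\hat u(0,x_0,v(0,x_0))$ is obtained at the same rate as $v(0,x_0)$. If $\hat u$ is affine in $p$, as for
unconstrained control-affine problems with quadratic control cost, it is obtained without bias.

Proposition \ref{prop:examples} verifies the assumptions for linear-convex problems on any horizon.
The noise can be additive with an arbitrary law having all moments, multiplicative and Brownian, or,
for fully actuated unconstrained systems, multiplicative and fractional with Hurst index in
$(\frac13,\frac12)$. The proposition also covers nonconvex problems with additive noise and weak actuation,
and nonconvex problems with smooth bounded data and elliptic Brownian noise.

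\textbf{Connections to earlier work}. To our knowledge, neither an unbiased estimator with finite
variance and cost nor the exact order $\eps^{-2}$ was known for this class of problems, even for
linear-convex problems with additive Brownian noise.
\begin{itemize}
\item \textit{Nonlinear Monte Carlo methods}: Multilevel Picard methods solve semilinear heat equations at
cost $\eps^{-2-\delta}$, polynomially in the dimension \cite{HJKNW,HJK}. They are biased, and
gradient-dependent nonlinearities are handled through the smoothing of nondegenerate noise. Branching
diffusions \cite{HOTTW} are unbiased, for polynomial nonlinearities and under a smallness condition on the
horizon or the nonlinearity.
\item \textit{Nested expectations}: For a fixed number of stages, multilevel estimators \cite{Giles} and their
randomizations \cite{RG,BG} reach or approach the Monte Carlo rate \cite{ZWBG,SW,SHK}. In
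\eqref{OCP} the depth of nesting is infinite. The on-the-fly gradient methods of \cite{ZJ,CCG} use a
conditional simulator as we do, and their cost per decision does not grow with the number of stages. They
cover nonsmooth convex problems, which we do not, at cost $\exp(\mathrm{poly}(1/\eps))$.
\item \textit{Rough and non-Markovian control}: Recent work provides maximum principles \cite{FHTZ}, duality
\cite{BDFF}, and approximations by signature or learned policies \cite{BBHRN,LOSS}. Our method uses no
parameterization of the policy.
\item \textit{Ideas that we borrow}: The solver in Section \ref{sec:solver} adapts the multilevel Picard
recursion. Patching short intervals with a Lipschitz decoupling field is classical \cite{Delarue,MWZZ}, and
was turned into a recursive algorithm in \cite{CCD}. Greedy partitions come from \cite{CLL,FR}, and their use
in optimal control from \cite{Lew}. Weighting a residual by a dual solution is adjoint error correction
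\cite{PG,BR}, and estimating the weight from independent samples is familiar in statistics \cite{DML}.
\end{itemize}

\begin{remark}[Scope]
The cost model treats the uncontrolled flow as exactly computable. For additive Brownian noise a call
needs only finitely many Gaussian draws, by Brownian bridge interpolation. In general, discretizing the flow adds a
cost that we do not analyze. Our constants are large and grow exponentially with $T$. Hard control
constraints are allowed in (i), but they usually violate the smoothness needed in (ii). In that case
Proposition \ref{prop:solver} still gives $v$ at cost $\eps^{-2-\delta}$.
\end{remark}

\textbf{Sketch of proof and paper outline}.
\begin{itemize}
\item In Section \ref{sec:prelim}, we remove the rough integrals with the uncontrolled flow. We then cut
$[0,T]$ at stopping times into blocks on which the shooting problem is a strong contraction.
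\item In Section \ref{sec:solver}, we build a biased solver with error $\eps$ and cost $\eps^{-2-\delta}$.
Each block multiplies the cost by a constant, so the expected cost is an exponential moment of the number
of blocks.
\item In Section \ref{sec:unbiased}, we remove both the bias and the loss $\delta$. Randomizing the level of the
solver is not enough, since its level differences are only $O(\eps)$. We add terms whose mean
is \emph{exactly} zero, by integration by parts between two independent runs of the solver. The Hamiltonian
structure makes these terms cancel the first-order error \emph{on each sample}. The level differences drop
to $O(\eps^2)$ for the value and $O(\eps^{5/4})$ for the adjoint vector, at the same order of cost.
\end{itemize}
Section \ref{sec:examples} contains the examples and the lower bound, and Section \ref{sec:conclusion}
concludes. The estimates for fractional noise are in the appendix.

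\section{Preliminaries}\label{sec:prelim}

We use Euclidean norms for vectors and operator norms for derivatives, and write $\|\cdot\|_r$ for $L^r$
norms of random variables. For a scalar process $a$, we set $a^*_{t,s}=\sup_{t\le r\le s}a_r$. Constants $C$ may
change from line to line. In Sections \ref{sec:prelim} and \ref{sec:solver} they depend only on the constant $K$
below. The symbol $\Xi$ denotes a nonnegative function of the noise path whose moments are all finite and
bounded as in Theorem \ref{thm:main}. It may also change from line to line. We fix the exponent $\kappa=64$.

\subsection{Conditional simulation and the uncontrolled flow}

Let $(\Omega,\Prob)$ be a finite-dimensional Wiener space on $[0,T]$, with coordinate process $W$. A process
is \emph{adapted} if it is Borel in $(t,\omega)$ and its value at $t$ depends only on $\omega|_{[0,t]}$. The
continuation of $\omega$ after $t$ by $\omega'$ is
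$(\omega\otimes_t\omega')_s=\omega_{s\wedge t}+\omega'_{s\vee t}-\omega'_t$. We denote by $\Prob_t$ its law
when $\omega'\sim\Prob$, and by $\E_t$ the corresponding expectation.

By the strong Markov property and the section theorem, $t\mapsto\E_t[\xi]$ is the continuous version of the
martingale closed by an integrable $\xi$. In particular, for almost every $\omega$, a given null set is
$\Prob_t$-null for all $t$. Statements about $(t,\omega)$ are understood for almost every $\omega$ and all $t$,
and this convention is preserved under continuation.

For $\xi\in L^2$, let $m_t=(\E_t[\xi^2])^{1/2}$. Doob's inequality gives
$\Prob_t(m^*_{t,T}>a)\le\min(1,m_t^2/a^2)$. Integrating in $a$,
\begin{equation}\label{eq:max}
\E_t[m^*_{t,T}]\le2m_t .
\end{equation}

The coefficient $\sigma:\R^n\to\R^{n\times d}$ is affine or in $C_b^\infty$. We denote by $\phi_{t,s}$ the flow
of diffeomorphisms of $\dd x=\sigma(x)\dd\mbB$ from time $t$ to time $s$ \cite{FV}. If $\sigma$ is
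constant, then $\phi_{t,s}(x)=x+\sigma(B_s-B_t)$, and $B$ can be any continuous adapted process.

Equations with drift are solved by the flow transformation \cite{RS}. For fixed $t$, set
$y_s=\phi_{t,s}^{-1}(x_s)$ and $\tilde q_s=\nabla\phi_{t,s}(y_s)^\top p_s$. The state and adjoint equations
then become ordinary differential equations,
\begin{equation}\label{eq:frame}
\dot y=\nabla_q\widetilde{\mathsf H},\qquad \dot{\tilde q}=-\nabla_y\widetilde{\mathsf H},\qquad
\widetilde{\mathsf H}(s,y,u,q)=\mathsf H\big(s,\phi_{t,s}(y),u,\nabla\phi_{t,s}(y)^{-\top}q\big).
\end{equation}

\subsection{Assumptions and the partition into blocks}\label{sec:assumptions}

Let $K\ge1$, and let $\cP$ be either $\R^n$ or a closed ball centered at the origin.

\begin{assumption}[Coefficients]\label{as:coef}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item The maps $b,f,\hat u$ are Borel, $b$ and $f$ are $C^1$ in $x$, and
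$|(\nabla_xb)(t,x,\hat u(t,x,p))|\le K$ for $p\in\cP$.
\item The maps $g$ and $\cH(t,\cdot,\cdot)$ are $C^1$, with values and gradients at the origin bounded by $K$.
The gradient $\nabla g$ is $K$-Lipschitz. The gradient $\nabla\cH$ in $(x,p)$ is $K$-Lipschitz on
$\R^n\times\cP$, and $K(1+r)^3$-Lipschitz on $\R^n\times\{|p|\le r\}$ for every $r$.
\item If $\sigma$ is not affine, then $|p|+|\nabla\cH|\le K$ on $\R^n\times\cP$.
\end{enumerate}
We call the coefficients \emph{smooth} if, in addition, $\nabla^2g$ and $\nabla^2\cH$ exist and satisfy the
Lipschitz bounds in (b).
\end{assumption}

\begin{assumption}[Lipschitz field of extremals]\label{as:field}
There are an adapted field $v(t,x)\in\cP$ and a continuous adapted process $L\ge1$ such that $v(t,\cdot)$ is
$L_t$-Lipschitz and the following holds. For every $(t,x)$, the trajectory started at $x_t=x$ with the feedback
$u_s=\hat u(s,x_s,v(s,x_s))$ has a pathwise adjoint vector with $\E_t[p_t]=v(t,x)$. Started at $(0,x_0)$, this
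feedback is optimal for \eqref{OCP}.
\end{assumption}

Fix stopping times that split $[0,T]$ into finitely many \emph{flow intervals}, such that
\begin{equation}\label{eq:flow}
|(\nabla\phi_{t,s})^{-1}|\le K,\qquad|\nabla^i\phi_{t,s}|\le K\quad(1\le i\le4)
\end{equation}
whenever $t\le s$ lie in the same closed flow interval. If $\sigma$ is constant, one interval suffices. In general,
the greedy partition of $\mbB$ has this property \cite{FV,FR}. For $c\in(0,1]$, set $\tau_0=0$ and
\begin{equation}\label{eq:blocks}
\tau_{k+1}=\inf\{s>\tau_k:(s-\tau_k)L^*_{\tau_k,s}\ge c\}\wedge
(\text{first endpoint of a flow interval after }\tau_k),
\end{equation}
until $\tau_N=T$, where $N=N_c$. The intervals $[\tau_k,\tau_{k+1}]$ are the \emph{blocks}. For
$\tau_k\le t<\tau_{k+1}$ we write $k(t)=k$ and $\tau(t)=\tau_{k+1}$, and we set $k(T)=N$. Since $L$ is continuous,
\begin{equation}\label{eq:short}
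s-t\le(s-t)L^*_{t,s}\le c\qquad\text{for }t\le s\le\tau(t).
\end{equation}

\begin{assumption}[Integrability]\label{as:int}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $\E[D^{N_c}]<\infty$ for all $D\ge1$ and $c\in(0,1]$.
\item $\E_t[(L^*_{t,T})^\kappa]\le(KL_t)^\kappa$.
\item $\Upsilon=L^*_{0,T}\big(1+\sup|\phi_{t,s}(0)|\big)+\sup_t|v(t,0)|$ has all moments, where the first
supremum is over $t\le s$ in a common flow interval.
\end{enumerate}
\end{assumption}

If $L$ is constant, then (b) is trivial, and $N_c$ is at most $TL/c$ plus the number of flow intervals. For the
Gaussian rough paths of \cite{Lew}, the size of the greedy partition has all exponential moments \cite{CLL,FR},
which gives (a).

\begin{definition}[Cost]\label{def:cost}
Each of the following operations costs one unit: drawing a uniform random number; drawing a continuation of
a stored path after a given time; evaluating $\phi_{t,s}$, $\phi_{t,s}^{-1}$, $\nabla\phi_{t,s}$ or
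$\nabla^2\phi_{t,s}$ at a point, or evaluating $\tau(t)$, along a stored path; evaluating $\cH$, $g$ or their
gradients at a point.
\end{definition}

\subsection{The shooting equations}

For $t\le s$ and $\phi=\phi_{t,s}$, define
\begin{align*}
F_{t,s}(y,p)&=\nabla\phi(y)^{-1}\nabla_p\cH(s,\phi(y),p),\qquad\qquad
\Gamma_{t,s}(y,p)=\nabla\phi(y)^\top p,\\
G_{t,s}(y,p)&=\nabla\phi(y)^\top\nabla_x\cH(s,\phi(y),p)-\big(\nabla^2\phi(y)[F_{t,s}(y,p)]\big)^\top p .
\end{align*}
Then $(G_{t,s},F_{t,s})$ is the gradient of $(y,q)\mapsto\cH(s,\phi(y),\nabla\phi(y)^{-\top}q)$ at
$q=\Gamma_{t,s}(y,p)$. For $t=0$ we call this function $h_s(y,q)$, and we set $\tilde g=g\circ\phi_{0,T}$.

Errors will be measured against the weights
\[
w_t=(\E_t[\Upsilon^{2\kappa}])^{1/(2\kappa)},\qquad\rho_t(x)=w_t+L_t|x|,\qquad
\bar\rho_{t,s}(x)=w^*_{t,s}+L^*_{t,s}|x| .
\]
For $t\le s\le\tau(t)$, the quantity $L_s(1+|\phi_{t,s}(0)|)+|v(s,0)|$ is known at time $s$ and is at most
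$\Upsilon$, so it is at most $w_s$. Together with \eqref{eq:max} and Assumption \ref{as:int}(b), this gives
\begin{equation}\label{eq:weights}
|v(t,x)|\le\rho_t(x),\qquad\rho_s(\phi_{t,s}(y))\le2K\rho_s(y),\qquad
\big(\E_t[\bar\rho_{t,T}(x)^\kappa]\big)^{1/\kappa}\le C\rho_t(x).
\end{equation}

\begin{lemma}[Shooting equations]\label{lem:local}
Let $t<T$ and $\tau=\tau(t)$. For the trajectory of Assumption \ref{as:field} started at $(t,x)$, set
$y_r=\phi_{t,r}^{-1}(x_r)$ and $z_r=(y_r,v(r,x_r))$. Let $t\le r\le s\le\tau$.
\begin{enumerate}[label=(\alph*)]
\item The maps $F_{t,r},G_{t,r},\Gamma_{t,r}$ are $C$-Lipschitz on $\R^n\times\cP$. For smooth coefficients, so are
their derivatives.
\item The map $x\mapsto y_r$ is $C$-Lipschitz, and
$\rho_r(y_r)+|F_{t,r}(z_r)|+|G_{t,r}(z_r)|+|\Gamma_{t,r}(z_r)|\le C\bar\rho_{t,s}(x)$.
\item We have
\begin{equation}\label{eq:local}
y_s=x+\int_t^sF_{t,r}(z_r)\dd r,\qquad
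v(t,x)=\E_t\bigg[\Gamma_{t,\tau}(z_\tau)+\int_t^\tau G_{t,r}(z_r)\dd r\bigg].
\end{equation}
\item For $t=0$ and all $s\in[0,T]$, set $q_s=\Gamma_{0,s}(z_s)$, $\zeta_s=(y_s,q_s)$,
$(G_s^*,F_s^*)=\nabla h_s(\zeta_s)$ and $\gamma^*=-\nabla\tilde g(y_T)$. Then
\begin{equation}\label{eq:global}
y_s=x+\int_0^sF_r^*\dd r,\qquad q_s=\E_s\bigg[\gamma^*+\int_s^TG_r^*\dd r\bigg],
\end{equation}
and, for $x=x_0$,
\begin{equation}\label{eq:value}
J^*=\E\bigg[\tilde g(y_T)+\int_0^T\big(q_s\cdot F_s^*-h_s(\zeta_s)\big)\dd s\bigg].
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
Claim (a) follows from \eqref{eq:flow} and the product rule. If $\sigma$ is affine, then $\nabla\phi$ does not
depend on $y$. Otherwise, the factors $p$ and $\nabla\cH$ are bounded.

The function $\mathsf H(r,\cdot,u_r,\cdot)$ lies below $\cH(r,\cdot,\cdot)$ and touches it at
$(x_r,v(r,x_r))$, so their gradients agree there. This gives the first equation in \eqref{eq:local}. Its vector
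field $y\mapsto F_{t,r}(y,v(r,\phi_{t,r}(y)))$ is $CL_r$-Lipschitz and bounded by $C\rho_r(y)$, and the same
bounds hold with $G$ or $\Gamma$ in place of $F$. Gr\"onwall's lemma and \eqref{eq:short} give existence,
uniqueness, Lipschitz dependence on $x$, and $|y_r-x|\le C(s-t)\bar\rho_{t,s}(x)$. This proves (b).

Iterating over the blocks gives $\sup_r|x_r|\le C^N(|x|+w^*_{0,T})$. On each block, the adjoint equation in
\eqref{eq:frame} is linear with bounded coefficients. Its source is controlled by
$\nabla_xf=\nabla_xb^\top v-\nabla_x\cH$. Hence $\sup_r|p_r|\le\Xi(1+|x|)$, which justifies the conditional
expectations below.

By uniqueness, the trajectory after time $r$ is the one started at $(r,x_r)$. Thus $\E_r[p_r]=v(r,x_r)$, that is,
$\E_r[\tilde q_r]=\Gamma_{t,r}(z_r)$. Since $\nabla_y\widetilde{\mathsf H}$ is affine in $q$ with adapted
coefficients,
\[
\E_r[\nabla_y\widetilde{\mathsf H}(r,y_r,u_r,\tilde q_r)]
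=\nabla_y\widetilde{\mathsf H}(r,y_r,u_r,\Gamma_{t,r}(z_r))=G_{t,r}(z_r).
\]
Integrating \eqref{eq:frame} up to $\tau$, or up to $T$, and conditioning gives the second equations in
\eqref{eq:local} and \eqref{eq:global}. Finally, $f=v\cdot b-\cH=q\cdot F^*-h$ along the trajectory, which gives
\eqref{eq:value}.
\end{proof}

\section{Multilevel shooting and error bounds}\label{sec:solver}

For a large integer $M$, we set
\[
c=M^{-3},\qquad\eps_l=M^{-l},\qquad\Theta=100M^2,\qquad D=M^2\Theta^2 .
\]

\subsection{Multilevel averages}

Let $\xi^0,\xi^1,\dots$ be jointly defined approximations of a random vector $\xi$, and let $\xi^{-1}=0$. Given
a $\sigma$-field $\mathcal G$, define
\[
\cA_l[\xi^\bullet]=\sum_{j=0}^l\frac1{n_{l,j}}\sum_{i=1}^{n_{l,j}}(\xi^j-\xi^{j-1})_{j,i},\qquad
n_{l,0}=M^2(2M)^{2(l+1)},\quad n_{l,j}=(2M)^{2(l-j+1)}\ \ (j\ge1).
\]
The terms indexed by $(j,i)$ are conditionally independent draws from the conditional laws given $\mathcal G$.

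\begin{lemma}[Multilevel averages]\label{lem:ml}
Let $2\le r\le\kappa$. Suppose that $\|\xi\|_r\le M^2a$ and $\|\xi^j-\xi\|_r\le a\eps_j$ for $j\le l$. Then
\[
\E[\cA_l[\xi^\bullet]\mid\mathcal G]=\E[\xi^l\mid\mathcal G],\qquad
\big\|\cA_l[\xi^\bullet]-\E[\xi\mid\mathcal G]\big\|_r\le Ca\eps_l,
\]
with an absolute constant $C$.
\end{lemma}

\begin{proof}
The conditional mean telescopes, and its distance to $\E[\xi\mid\mathcal G]$ is at most $a\eps_l$. By the
Marcinkiewicz--Zygmund inequality in Hilbert space, applied conditionally, the centered $j$th average has norm at
most $Cn_{l,j}^{-1/2}\|\xi^j-\xi^{j-1}\|_r$. We have $\|\xi^0\|_r\le2M^2a$, and
$\|\xi^j-\xi^{j-1}\|_r\le2aM^{1-j}$ for $j\ge1$. The $j$th term is therefore at most $Ca2^{-(l-j)}\eps_l$, and we
sum over $j$.
\end{proof}

\subsection{The recursive solver}

We define two randomized routines on a stored path. The routine $\sP^l(t,x)$ estimates $v(t,x)$ and reads the path
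up to $t$. The routine $\sY^l(t,s,x)$ estimates $y_s$ in \eqref{eq:local}, for $t\le s\le\tau(t)$, and reads the path
up to $s$. Every call uses fresh randomness.

Set $\sP^l(T,x)=-\nabla g(x)$ for all $l$. For $t<T$, set $\sP^0(t,x)=0$ and $\sY^0(t,s,x)=x$. With
$\tau=\tau(t)$, we estimate $z_r$ by computing $Y=\sY^j(t,r,x)$ and then
\[
\sZ^j(t,r,x)=\begin{cases}
\big(Y,\ \sP^j(r,\phi_{t,r}(Y))\big)&\text{if }r<\tau,\\
\big(Y,\ \sP^{j+2}(\tau,\phi_{t,\tau}(Y))\big)&\text{if }r=\tau .
\end{cases}
\]
The next level is
\begin{align}
\sY^{l+1}(t,s,x)&=x+\cA_l\big[(s-t)F_{t,r}(\sZ^\bullet(t,r,x))\big],\label{eq:Y}\\
\sP^{l+1}(t,x)&=\Pi_{\cP}\,\cA_l\big[\Gamma_{t,\tau}(\sZ^\bullet(t,\tau,x))
+(\tau-t)G_{t,r}(\sZ^\bullet(t,r,x))\big],\label{eq:P}
\end{align}
where $\Pi_\cP$ is the projection onto $\cP$. A sample in \eqref{eq:Y} keeps the stored path and draws $r$ uniformly in
$(t,s)$. A sample in \eqref{eq:P} draws a continuation after $t$, and then draws $r$ uniformly in $(t,\tau)$. The two
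levels in a difference share these draws.

\begin{proposition}[Error and cost of the solver]\label{prop:solver}
Let $m_t=(\E_t[D^{2N}])^{1/2}$. If $M$ exceeds a constant depending only on $K$, the routines terminate almost surely.
With the stored path fixed, they satisfy
\begin{equation}\label{eq:errors}
\|\sP^l(t,x)-v(t,x)\|_\kappa\le\eps_l\rho_t(x),\qquad
\|\sY^l(t,s,x)-y_s\|_\kappa\le C_1M\eps_l(s-t)\bar\rho_{t,s}(x),
\end{equation}
where $1\le C_1\le M$ depends only on $K$. The expected numbers of recursive calls, including the initial one, are at most
\begin{equation}\label{eq:costs}
\Theta^lD^{-k(t)}m_t\ \text{ for }\sP^l(t,x),\qquad\Theta^lD^{-k(t)}m^*_{t,s}\ \text{ for }\sY^l(t,s,x).
\end{equation}
\end{proposition}

The cost is at most an absolute constant times the number of recursive calls. Since
$\Theta^l=\eps_l^{-2-\log100/\log M}$, the cost exponent is as close to $2$ as we wish.

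\begin{proof}
We first fix an integer $\bar k$ and replace every call $\sP^l(t,x)$ with $k(t)\ge\bar k$ by the exact value $v(t,x)$,
counted as one call. We can then use backward induction on $k(t)$ and, within a block, forward induction on $l$. Since
$m_t\ge D^{k(t)}$, the claims hold for the replaced calls and at $t=T$. They hold for $l=0$ by \eqref{eq:weights} and
Lemma \ref{lem:local}(b). Assume them on the later blocks, and up to level $l$ on the current block.

\textit{1) Errors}. Let $j\le l$ and $\bar\rho=\bar\rho_{t,r}(x)$. By \eqref{eq:short} and the induction hypothesis,
\[
L_r\|\sY^j(t,r,x)-y_r\|_\kappa\le C_1M^{-2}\eps_j\bar\rho\le\eps_j\bar\rho .
\]
Hence $\|\rho_r(\phi_{t,r}(\sY^j))\|_\kappa\le C\bar\rho$, by \eqref{eq:weights} and Lemma \ref{lem:local}(b). We condition on
$\sY^j$, apply the error bound for $\sP$, and use that $v(r,\phi_{t,r}(\cdot))$ is $KL_r$-Lipschitz. This gives
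\begin{equation}\label{eq:Z}
\|\sZ^j(t,r,x)-z_r\|_\kappa\le
\begin{cases}C\eps_j\bar\rho&\text{if }r<\tau,\\ CC_1M^{-2}\eps_j\bar\rho&\text{if }r=\tau,\end{cases}
\end{equation}
with $C$ independent of $M$ and $C_1$. Note that $\sZ^j\in\R^n\times\cP$, so Lemma \ref{lem:local}(a) applies.

For \eqref{eq:Y}, take $\xi=(s-t)F_{t,r}(z_r)$, whose mean is $y_s-x$. Lemma \ref{lem:ml} with
$a=C(s-t)\bar\rho_{t,s}(x)$ bounds the error by $CM\eps_{l+1}(s-t)\bar\rho_{t,s}(x)$. We choose $C_1$ larger than this
constant $C$ and than the constant for $l=0$.

For \eqref{eq:P}, take $\xi=\Gamma_{t,\tau}(z_\tau)+(\tau-t)G_{t,r}(z_r)$, whose mean is $v(t,x)$. Integrating over the
continuation with \eqref{eq:weights}, and using \eqref{eq:Z} and $\tau-t\le M^{-3}$, we get
\[
\|\xi\|_\kappa\le C\rho_t(x),\qquad\|\xi^j-\xi\|_\kappa\le CC_1M^{-2}\eps_j\rho_t(x).
\]
Lemma \ref{lem:ml} bounds the error by $CC_1M^{-1}\eps_{l+1}\rho_t(x)$, and the projection does not increase it. This
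proves \eqref{eq:errors} at level $l+1$ if $M\ge CC_1$.

\textit{2) Costs}. Consider \eqref{eq:P}, and let $\mu=D^{-k(t)}m^*_{t,\tau}$ on the sampled continuation. Since
$N\ge k(t)+1$, we have $\mu\ge D$. Since $k(\tau)=k(t)+1$, the call $\sP^{j+2}(\tau,\cdot)$ generates on average at most
$\Theta^{j+2}\mu/D=M^{-2}\Theta^j\mu$ calls. Each of the three other calls in $\xi^j$ generates at most $\Theta^j\mu$, and
exactly one if $j=0$. So $\xi^j$ needs at most $4\Theta^j\mu$ calls, and $\xi^0$ at most $4M^{-2}\mu$. By \eqref{eq:max},
the expected total is at most
\[
1+16D^{-k(t)}m_t\sum_{j=0}^l(2M)^{2(l-j+1)}\Theta^j
\le1+\tfrac{16}{24}\Theta^{l+1}D^{-k(t)}m_t\le\Theta^{l+1}D^{-k(t)}m_t .
\]
The same count applies to \eqref{eq:Y}, with $\mu=D^{-k(t)}m^*_{t,s}$ and no continuation.

\textit{3) Removing the truncation}. The tree of calls depends on the sampled paths and times, but not on the space
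arguments. The truncated trees increase to the full tree as $\bar k\to\infty$, so \eqref{eq:costs} follows by monotone
convergence. In particular, the full tree is almost surely finite, and the two outputs agree for large $\bar k$. Fatou's
lemma gives \eqref{eq:errors}.
\end{proof}

\subsection{Second-order regularity of the field}

The next lemma is only used for Theorem \ref{thm:main}(ii). It shows that no further assumption on $v$ is needed there.

\begin{lemma}[Smooth coefficients give a smooth field]\label{lem:smooth}
For smooth coefficients, $v(t,\cdot)$ is $C^1$ and $\nabla v(t,\cdot)$ is $\Xi$-Lipschitz, uniformly in $t$.
\end{lemma}

\begin{proof}
Let $\bar L=L^*_{0,T}$ and $\Lambda_t=C_2D^{-k(t)}(\E_t[\bar L^4D^{2N}])^{1/2}$, where $C_2\ge2K$ will be chosen below. We
show by induction on $j$ that, for all $t,x,a$,
\begin{equation}\label{eq:second}
|v(t,x+a)-2v(t,x)+v(t,x-a)|\le\Lambda_t\varpi_j,\qquad\varpi_j=|a|^2+2^{-j}|a| .
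\end{equation}
This holds for $j=0$ because $\Lambda_t\ge2L_t$, and for $t=T$ because $\nabla^2g$ is $K$-Lipschitz.

Assume \eqref{eq:second} for $j$, and let $t<T$. Write $\delta^2$ for the second difference of a quantity along the three
trajectories started at time $t$ from $x+a$, $x$ and $x-a$. On $[t,\tau]$, the first differences of $y_r$ are at most $C|a|$,
and those of $z_r$ are at most $CL_r|a|$. By \eqref{eq:flow}, $|\delta^2x_r|\le C(|\delta^2y_r|+|a|^2)$. Apply
\eqref{eq:second} at the midpoint of the two outer states, which is at distance $|\delta^2x_r|/2$ from the central one. This
gives
\[
|\delta^2z_r|\le CL_r(|\delta^2y_r|+|a|^2)+C\Lambda_r\varpi_j .
\]
By Lemma \ref{lem:local}(a) and Taylor's formula, each $\Psi\in\{F,G,\Gamma\}$ satisfies
\[
|\delta^2\Psi_{t,r}(z_r)|\le CL_r|\delta^2y_r|+C(\bar L^2|a|^2+\Lambda_r\varpi_j).
\]
Gr\"onwall's lemma in the first equation of \eqref{eq:local}, with \eqref{eq:short}, yields
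$L_r|\delta^2y_r|\le Cc(\bar L^2|a|^2+\Lambda^*_{t,\tau}\varpi_j)$. The second equation and \eqref{eq:max} then bound the left
side of \eqref{eq:second} by
\[
C\,\E_t\big[\bar L^2|a|^2+(c\Lambda^*_{t,\tau}+\Lambda_\tau)\varpi_j\big]
\le\frac C{C_2}\Lambda_t|a|^2+2C\Big(c+\frac1D\Big)\Lambda_t\varpi_j .
\]
For $C_2$ and $M$ large, both coefficients are at most $\frac12$, and we obtain \eqref{eq:second} for $j+1$.

Let $j\to\infty$. For every unit vector $e$, the function $e\cdot v(t,\cdot)$ is then semiconvex and semiconcave with
constant $\Lambda_t$, so its gradient is $\Lambda_t$-Lipschitz. Finally, $\sup_t\Lambda_t$ has all moments by Doob's inequality.
\end{proof}

\section{The unbiased estimators}\label{sec:unbiased}

From now on we use the coordinates of Lemma \ref{lem:local}(d), with starting points $|x-x_0|\le1$. Constants may depend
on $M$ and on all the bounds listed in Theorem \ref{thm:main}. Unless stated otherwise, norms also integrate over the path.

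\subsection{Approximate extremals and an exact integration by parts}

By the chain rule over the blocks, $(\nabla\phi_{0,s})^{-1}$ and the first four derivatives of $\phi_{0,s}$ are bounded by $C^N$,
and $|\phi_{0,s}(0)|\le\Xi$. Assumption \ref{as:coef} then gives
\begin{equation}\label{eq:poly}
|\Psi(\zeta)|\le\Xi(1+|\zeta|)^6,\qquad|\Psi(\zeta)-\Psi(\zeta')|\le\Xi(1+|\zeta|+|\zeta'|)^6|\zeta-\zeta'|
\end{equation}
for $\Psi\in\{h_s,\nabla h_s,\tilde g,\nabla\tilde g\}$. For smooth coefficients, \eqref{eq:poly} also holds for
$\nabla^2h_s$ and $\nabla^2\tilde g$.

To estimate $\zeta_s$, start from $X_0=x$ and cross the blocks with
$X_r=\phi_{\tau_k,r}(\sY^l(\tau_k,r,X_{\tau_k}))$, where $r=\tau_{k+1}\wedge s$. Then set
\begin{gather*}
\hat y^l_s=\phi_{0,s}^{-1}(X_s),\qquad\hat q^l_s=\nabla\phi_{0,s}(\hat y_s^l)^\top\sP^l(s,X_s),\qquad
\hat\zeta^l_s=(\hat y^l_s,\hat q^l_s),\\
(G^l_s,F^l_s)=\nabla h_s(\hat\zeta^l_s),\qquad\gamma^l=-\nabla\tilde g(\hat y^l_T).
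\end{gather*}
The estimates at time $s$ read the path only up to $s$. We also estimate the right sides of \eqref{eq:global} by
\[
Y^l_s=x+\cA_l[sF_r^\bullet],\qquad Q^l_s=\cA_l[\gamma^\bullet+(T-s)G_r^\bullet].
\]
A sample in $Y^l_s$ keeps the path and draws $r$ uniformly in $(0,s)$. A sample in $Q^l_s$ draws a continuation after $s$, and
draws $r$ uniformly in $(s,T)$. Every sample recomputes its point estimates from time $0$ with fresh randomness.

\begin{lemma}[Approximate extremals]\label{lem:global}
Uniformly in $s$, the estimates $\hat\zeta^l_s,F^l_s,G^l_s,\gamma^l,Y^l_s,Q^l_s$ have expected cost at most $C\Theta^l$. They are
within $C\eps_l$ in $L^8$ of $\zeta_s,F_s^*,G_s^*,\gamma^*,y_s,q_s$, respectively. The first-order Taylor remainders of $h_s$ between
$\zeta_s$ and $\hat\zeta^l_s$, and of $\tilde g$ between $y_T$ and $\hat y_T^l$, are at most $C\eps_l^2$ in $L^8$. For smooth
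coefficients, so are those of $\nabla h_s$ and $\nabla\tilde g$.
\end{lemma}

\begin{proof}
Fix the path and let $e_r=\|X_r-x_r\|_\kappa$. By Lemma \ref{lem:local}(b), \eqref{eq:errors} and $C_1Mc\le1$,
\[
e_r\le Ce_{\tau_k}+C\eps_l(w^*_{0,T}+|x_{\tau_k}|+e_{\tau_k})\qquad\text{for }r=\tau_{k+1}\wedge s .
\]
There are at most $N$ steps and $\sup_r|x_r|\le\Xi$, so $e_s\le\Xi\eps_l$. Then \eqref{eq:errors} gives
$\|\sP^l(s,X_s)-v(s,x_s)\|_\kappa\le\Xi\eps_l$. After the change of coordinates, $|\zeta_s|\le\Xi$ and
$\|\hat\zeta^l_s-\zeta_s\|_\kappa\le\Xi\eps_l$. Since $\kappa=8(6+2)$, the claims for the point estimates and the remainders follow
from \eqref{eq:poly} by integrating over the path. By \eqref{eq:costs}, the expected cost is at most
$C\Theta^l\,\E[(N+1)m^*_{0,T}]\le C\Theta^l$.

The continuation of a Wiener path after time $s$ is again a Wiener path. The error bounds for $Y_s^l$ and $Q_s^l$ thus follow from
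\eqref{eq:global} and Lemma \ref{lem:ml}, with $r=8$ and $\mathcal G$ generated by the stored path. Their expected cost is at most
$C\sum_jn_{l,j}\Theta^j\le C\Theta^l$.
\end{proof}

Now draw a path $\omega$ and an independent uniform time $s\in(0,T)$. A \emph{record} of level $l$ at $(\omega,s)$ is the tuple
\[
R^l(x)=(\hat y,\hat q,\hat y_T;\ F,G,\gamma;\ Y_0,Y,Y_T;\ Q_0,Q)
=(\hat y^l_s,\hat q^l_s,\hat y^l_T;\ F^l_s,G^l_s,\gamma^l;\ x,Y^l_s,Y^l_T;\ Q^l_0,Q^l_s).
\]
Its exact counterpart is $R^*(x)=(y_s,q_s,y_T;F^*_s,G^*_s,\gamma^*;x,y_s,y_T;q_0,q_s)$. By Lemma \ref{lem:global},
\begin{equation}\label{eq:record}
\|R^l(x)-R^*(x)\|_8\le C\eps_l .
\end{equation}
We omit the argument when $x=x_0$. For two tuples $R$ and $R'$, we mark the entries of $R'$ with a prime and define the bilinear forms
\begin{align*}
\cI(R,R')&=\gamma'\cdot Y_T+T(G'\cdot Y-Q'\cdot F)-Q_0'\cdot Y_0,\\
\cE(R,R')&=\gamma'\cdot(\hat y_T-Y_T)+T\,G'\cdot(\hat y-Y),\\
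\widetilde\cE(R,R')&=\cE(R,R')+T\,F'\cdot(\hat q-Q).
\end{align*}
The \emph{residuals} $\hat y_T-Y_T$, $\hat y-Y$ and $\hat q-Q$ vanish for $R^*$, so they are $O(\eps_l)$ in $L^8$ for $R^l$.

The records are biased, but the following identity is exact at every level.

\begin{lemma}[Integration by parts between independent records]\label{lem:ibp}
Let $R$ and $R'$ be deterministic linear combinations of records at $(\omega,s)$, with any levels and starting points. If $R$ and $R'$ are
independent given $(\omega,s)$, then $\E[\cI(R,R')]=0$.
\end{lemma}

\begin{proof}
By bilinearity, it suffices to treat two records. A bar denotes the mean over the randomness of the algorithm, for a given path and time.
The first identity of Lemma \ref{lem:ml} gives
\[
\bar Y_s=Y_0+\int_0^s\bar F_r\dd r,\qquad\bar Q'_s=\E_s\bigg[\bar\gamma'+\int_s^T\bar G'_r\dd r\bigg].
\]
The process $\bar F$ is adapted, so the conditional expectation can be dropped when $\bar Q'_s$ is paired with $\bar F_s$. By Fubini's theorem,
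\[
\E\int_0^T\bar Q'_s\cdot\bar F_s\dd s
=\E\bigg[\bar\gamma'\cdot(\bar Y_T-Y_0)+\int_0^T\bar G'_r\cdot(\bar Y_r-Y_0)\dd r\bigg]
=\E\bigg[\bar\gamma'\cdot\bar Y_T+\int_0^T\bar G'_r\cdot\bar Y_r\dd r\bigg]-\bar Q'_0\cdot Y_0 .
\]
Each term of $\cI$ pairs an entry of $R$ with an entry of $R'$. By conditional independence, both entries can be replaced by their means
in $\E[\cI(R,R')]$, and the claim follows.
\end{proof}

The last ingredient is the randomization of \cite{RG}.

\begin{lemma}[Random level]\label{lem:random}
Let $\theta>0$ and $M^\theta\ge200$. Suppose that $\Delta_l$ has expected cost at most $C\Theta^l$ and that
$\|\Delta_l\|_2^2\le a\eps_l^{2+2\theta}$ for all $l\ge0$. Draw an independent level $I$ with
$\Prob(I=l)=\pi_l\propto\eps_l^{2+\theta}$. Then $\Delta_I/\pi_I$ has mean $\sum_l\E[\Delta_l]$, second moment at most $Ca$, and expected
cost at most $C$.
\end{lemma}

\begin{proof}
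The series $\sum_l\E|\Delta_l|$ converges, which gives the mean. The second moment is
$\sum_l\|\Delta_l\|_2^2/\pi_l\le Ca\sum_lM^{-\theta l}$. The expected cost is at most $C\sum_l(100M^{-\theta})^l$.
\end{proof}

\subsection{The optimal value: proof of Theorem \ref{thm:main}(i)}

\textbf{Step 1) -- The level differences.} Define the corrected cost
\[
\cS(R,R')=\tilde g(\hat y_T)+T\big(\hat q\cdot F-h_s(\hat y,\hat q)\big)+\cE(R,R').
\]
Draw records $R^l,R^{l-1},R'^{\,l},R'^{\,l-1}$ from $x_0$ at the same $(\omega,s)$, conditionally independently. Set
$\Delta_0=\cS(R^0,R'^{\,0})$ and, for $l\ge1$,
\[
\Delta_l=\cS(R^l,R'^{\,l})-\cS(R^{l-1},R'^{\,l-1})+\cI(R^l-R^{l-1},R'^{\,l}).
\]
The expected cost is at most $C\Theta^l$, and $\|\Delta_0\|_2\le C$. By Lemma \ref{lem:ibp}, the means telescope. By \eqref{eq:record},
\eqref{eq:poly} and \eqref{eq:value},
\[
\sum_l\E[\Delta_l]=\lim_{l\to\infty}\E[\cS(R^l,R'^{\,l})]=J^* .
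\]

\textbf{Step 2) -- Cancellation of the first-order error.} Let $\cW=\cS+\cI$. The entries $Y$ and $Y_T$ cancel, and
\[
\cW(R,R')=\tilde g(\hat y_T)+\gamma'\cdot\hat y_T
+T\big((\hat q-Q')\cdot F+G'\cdot\hat y-h_s(\hat y,\hat q)\big)-Q_0'\cdot x_0 .
\]
For $l\ge1$ we have
\begin{equation}\label{eq:split}
\Delta_l=\big[\cW(R^l,R'^{\,l})-\cW(R^{l-1},R'^{\,l})\big]+\cE(R^{l-1},R'^{\,l}-R'^{\,l-1}).
\end{equation}
The last term pairs the residuals of $R^{l-1}$ with $R'^{\,l}-R'^{\,l-1}$, so it is at most $C\eps_l^2$ in $L^2$.

For the first term, let $R\in\{R^l,R^{l-1}\}$ and $R'=R'^{\,l}$. Write $\delta y,\delta q,\delta y_T,\delta F$ for the entries of $R-R^*$. Then
\begin{align*}
\cW(R,R')-\cW(R^*,R')={}&\big[\tilde g(\hat y_T)-\tilde g(y_T)+\gamma^*\cdot\delta y_T\big]
-T\big[h_s(\hat y,\hat q)-h_s(\zeta_s)-G_s^*\cdot\delta y-F_s^*\cdot\delta q\big]\\
&+(\gamma'-\gamma^*)\cdot\delta y_T+T\big[\delta q\cdot\delta F+(G'-G_s^*)\cdot\delta y-(Q'-q_s)\cdot\delta F\big].
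\end{align*}
The first line consists of two Taylor remainders, and each term in the second line is a product of two errors. By Lemma \ref{lem:global},
all of them are at most $C\eps_l^2$ in $L^2$. Thus $\|\Delta_l\|_2\le C\eps_l^2$.

We take $M\ge200$, large enough for Proposition \ref{prop:solver}, and apply Lemma \ref{lem:random} with $\theta=1$. The estimator is
$\widehat J=\Delta_I/\pi_I$. \qed

\subsection{The adjoint vector: proof of Theorem \ref{thm:main}(ii)}

For the value, the residuals were weighted by the extremal itself. For the adjoint vector, the right weight is the derivative of the extremal
with respect to its starting point.

\textbf{Step 1) -- Approximate Jacobi fields.} By Lemma \ref{lem:smooth}, the vector field in the first equation of \eqref{eq:local} has a
derivative that is bounded by $CL_r$ and $\Xi$-Lipschitz. By Gr\"onwall's lemma and \eqref{eq:short}, the solution map of each block has a
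derivative that is bounded by $C$ and $\Xi$-Lipschitz. We compose at most $N$ such maps and use \eqref{eq:poly}. It follows that
$x\mapsto R^*(x)$ is $C^1$ on $\{|x-x_0|\le1\}$, with a derivative that is bounded by $\Xi$ in operator norm and $\Xi$-Lipschitz.

Let $e_1,\dots,e_n$ be the canonical basis, and set
\[
R'^{\,l}_i=\frac{R^j(x_0+\eta e_i)-R^j(x_0)}\eta,\qquad j=\lceil l/2\rceil,\quad\eta=\eps_l^{1/4},
\]
using fresh records at $(\omega,s)$. The entry $Y_0'$ of $R'^{\,l}_i$ is $e_i$. By \eqref{eq:record},
\begin{equation}\label{eq:jacobi}
\|R'^{\,l}_i-\partial_iR^*\|_8\le C(\eps_j/\eta+\eta)\le C\eps_l^{1/4}.
\end{equation}
Let $l_0\ge0$ be the smallest level with $\eps_{l_0}\le n^{-2}$. For $l\ge l_0$ we have $n\le M^{l/2}$, so the $n$ tuples $R'^{\,l}_i$ together
have expected cost at most $Cn\Theta^{l/2}\le C\Theta^l$.

\textbf{Step 2) -- The level differences.} Define $S^l\in\R^n$ from a record $R^l$ by $S^l=Q^l_0$ for $l<l_0$, and by
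\[
S_i^l=Q_0^l\cdot e_i-\widetilde\cE(R^l,R'^{\,l}_i)\qquad\text{for }l\ge l_0 .
\]
The vector with components $\widetilde\cE(R^l,\partial_iR^*)$ is obtained by applying transposed blocks of $\nabla R^*$ to the residuals. Its $L^2$
norm is therefore at most $C\eps_l$, with no factor depending on $n$. By \eqref{eq:jacobi}, replacing $\partial_iR^*$ by $R'^{\,l}_i$ adds at most
$C\sqrt n\,\eps_l^{5/4}$, which is at most $C\eps_l$ for $l\ge l_0$. Hence
\begin{equation}\label{eq:S}
\|S^l-v(0,x_0)\|_2\le C\eps_l\qquad\text{for all }l\ge0 .
\end{equation}
Set $\Delta_l=S^l-S^{l-1}$ for $l\le l_0$, with $S^{-1}=0$. For $l>l_0$, set
\[
\Delta_{l,i}=S^l_i-S^{l-1}_i+\cI(R'^{\,l}_i,R^l-R^{l-1})-\cI(R^l-R^{l-1},R'^{\,l}_i).
\]
All the records in $\Delta_l$ are drawn at the same $(\omega,s)$, conditionally independently. The expected cost is at most $C\Theta^l$. By
Lemma \ref{lem:ibp} and \eqref{eq:S}, $\sum_l\E[\Delta_l]=v(0,x_0)$.

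\textbf{Step 3) -- Cancellation of the first-order error.} Consider the bilinear form
\begin{align*}
\widetilde\cW(R,R')&=Q_0\cdot Y_0'-\widetilde\cE(R,R')+\cI(R',R)-\cI(R,R')\\
&=\gamma\cdot Y_T'-\gamma'\cdot\hat y_T+T\big(G\cdot Y'+F\cdot Q'-G'\cdot\hat y-F'\cdot\hat q\big)+Q_0'\cdot Y_0 .
\end{align*}
For $l>l_0$, as in \eqref{eq:split},
\[
\Delta_{l,i}=\widetilde\cW(R^l-R^{l-1},\partial_iR^*)+\widetilde\cW(R^l-R^{l-1},R'^{\,l}_i-\partial_iR^*)
-\widetilde\cE(R^{l-1},R'^{\,l}_i-R'^{\,l-1}_i).
\]
By \eqref{eq:record} and \eqref{eq:jacobi}, the last two terms are at most $C\eps_l^{5/4}$ in $L^2$.

For the first term, the entries of $R'=\partial_iR^*$ satisfy
\[
(Y',Q')=\partial_i\zeta_s,\qquad(G',F')=\nabla^2h_s(\zeta_s)\partial_i\zeta_s,\qquad
Y_T'=\partial_iy_T,\qquad\gamma'=-\nabla^2\tilde g(y_T)\partial_iy_T .
\]
Let $R\in\{R^l,R^{l-1}\}$ and $\hat\zeta=(\hat y,\hat q)$. Since both Hessians are symmetric,
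\begin{align*}
\widetilde\cW(R-R^*,\partial_iR^*)={}&-\partial_iy_T\cdot\big[\nabla\tilde g(\hat y_T)-\nabla\tilde g(y_T)
-\nabla^2\tilde g(y_T)(\hat y_T-y_T)\big]\\
&+T\,\partial_i\zeta_s\cdot\big[\nabla h_s(\hat\zeta)-\nabla h_s(\zeta_s)-\nabla^2h_s(\zeta_s)(\hat\zeta-\zeta_s)\big].
\end{align*}
This is at most $C\eps_l^2$ in $L^2$ by Lemma \ref{lem:global}. Summing over the components gives
$\|\Delta_l\|_2^2\le Cn\eps_l^{5/2}$ for $l>l_0$.

For $l\le l_0$ we have $n\eps_l^{1/2}\ge M^{-1/2}$, and \eqref{eq:S} gives $\|\Delta_l\|_2\le C\eps_l$. So, for all $l$,
\[
\|\Delta_l\|_2^2\le C\eps_l^2\min(1,n\eps_l^{1/2})\le Cn^\delta\eps_l^{2+\delta/2}.
\]
We take $M\ge200^{4/\delta}$, large enough for Section \ref{sec:solver}, and apply Lemma \ref{lem:random} with $\theta=\delta/4$. The estimator is
$\widehat p=\Delta_I/\pi_I$. \qed

\begin{remark}[Later decisions]
Both constructions can be started at any time $t$, observed path and state $x$, with $\Prob_t$ in place of $\Prob$. The constants then involve the
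conditional moments of $D^N$ and $\Upsilon$, which are almost surely finite. In this way (ii) evaluates $v(t,x)$ wherever the feedback is needed.
\end{remark}

\section{Examples and the lower bound}\label{sec:examples}

Let $b=b_0(t,x)+b_1(x)u$ and $f=f_0(t,x)+\frac12|u|^2$. Let $U$ be closed and convex with $0\in U$, and let the controls be square integrable. Then
$\hat u=\Pi_U(b_1^\top p)$. We assume that $f_0$ and $g$ have Lipschitz gradients in $x$, and that $b_0,f_0,\nabla_xf_0$ are bounded at $x=0$, uniformly in
$t$. We call the problem \emph{linear-convex} if $b_0=Ax$, $b_1$ is constant, $\sigma$ is affine, and $f_0,g$ are convex in $x$.

\begin{proposition}[Problems with a Lipschitz field of extremals]\label{prop:examples}
Assumptions \ref{as:coef}, \ref{as:field} and \ref{as:int} hold in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item The problem is linear-convex, $\sigma$ is constant, and $B$ is a continuous adapted process such that $\sup_t|\sigma B_t|$ has all moments.
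\item The problem is linear-convex and $\mbB$ is the Stratonovich lift of $W$.
\item The problem is linear-convex, $U=\R^m$, $b_1$ is surjective, and $\mbB$ is the natural lift of the fractional Brownian motion \eqref{eq:fbm}, with
Hurst index $H\in(\frac13,\frac12)$.
\item The noise is as in (a), the derivatives $\nabla_xb_0,\nabla_xf_0,\nabla g$ are bounded and Lipschitz, and $b_1$ is constant, with norm below a
threshold that depends only on these bounds and on $T$.
\item The data $b_0,b_1,\sigma,f_0,g$ are in $C_b^\infty$, $\sigma\sigma^\top$ is uniformly elliptic, and $\mbB$ is the Stratonovich lift of $W$.
\end{enumerate}
The coefficients are smooth if, moreover, $U=\R^m$ and $b_0,f_0,g$ have Lipschitz second derivatives in $x$. In (a) and (d), the constants depend on the
dimensions only through the norms of the data and the moments of $\sup_t|\sigma B_t|$.
\end{proposition}

\begin{proof}
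Let $J(t,x;u)$ be the cost from $(t,x)$ under $\Prob_t$, let $V(t,x)$ be its infimum, and write $\|u\|^2=\E_t\int_t^T|u_s|^2\dd s$. We will take
$v=-\nabla V$. In (a)--(c) we choose $\cP=\R^n$. In (d) and (e), $v$ will be bounded, and $\cP$ is a ball containing its values. Assumption
\ref{as:coef} and the claim on smoothness then follow from the fact that $\Pi_U$ is the gradient of
$z\mapsto\max_{u\in U}(z\cdot u-\frac12|u|^2)$. For nonconstant $\sigma$, the flow intervals are those of the greedy partition, on which
$|\phi_{t,s}(0)|\le C$. We first treat (a)--(d).

\textit{1) The value function has a Lipschitz gradient}. In (a)--(c), let $\Phi_{t,s}$ be the fundamental matrix of the linear part of the state equation.
Its supremum has all moments \cite{FR}. The functional $J-\frac12\|u\|^2$ is jointly convex in $(x,u)$, with values in $(-\infty,\infty]$. It has a
continuous affine minorant, and it is lower semicontinuous by Fatou's lemma.

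In (d), the pathwise cost $\int f_0\dd s+g(x_T)$ is a function of the path $x+b_1\int_t^\cdot u_s\dd s$. By Gr\"onwall's lemma, its derivative is
$C_0$-Lipschitz in the supremum norm, with $C_0$ independent of $b_1$ and of the noise. If $C_0T|b_1|^2\le\frac14$, then
$J+C_0|x|^2-\frac14\|u\|^2$ is jointly convex.

In all four cases there is thus a unique minimizer, and $V(t,\cdot)$ is semiconvex with a deterministic constant. It remains to bound its second
differences from above. In (a), (b) and (d), using the same control from $x+a$, $x$ and $x-a$ gives the bound $C|a|^2$. For (b), note that
$\Phi_{t,s}$ is independent of the past. So $L$ can be taken constant in these cases.

In (c), let $\lambda$ be the process of Lemma \ref{lem:fbm}, let $\chi(s)=(1-\lambda_t(s-t))_+$, and let $b_1^+$ be a right inverse of $b_1$. If we change
the initial state by $\pm a$ and the control by $\pm\chi'(s)b_1^+\Phi_{t,s}a$, then the state changes by $\pm\chi(s)\Phi_{t,s}a$. Lemma
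\ref{lem:fbm}(b) gives
\[
V(t,x+a)-2V(t,x)+V(t,x-a)\le C\lambda_t|a|^2 .
\]
Hence we can take $L=C\lambda$.

\textit{2) The field of extremals}. Let $u$ be the minimizer at $(t,x)$. Its adjoint vector is in $L^r$ for $r<2$, and a bounded perturbation of $u$ changes
the state by a variable with all moments. We can therefore differentiate $J$ in the directions $(u'-u)\mathbf 1_{|u'-u|\le j}$, for admissible $u'$ and
$j\ge1$. This gives $u_s=\hat u(s,x_s,\E_s[p_s])$ for almost every $s$.

The function $J(t,\cdot\,;u)$ has gradient $-\E_t[p_t]$ at $x$, and it touches $V(t,\cdot)$ from above there. So $\E_t[p_t]=v(t,x)$. For fixed $s>t$,
replacing $u$ after time $s$ by the minimizer at $(s,x_s)$ does not increase the cost, and the new control is square integrable by coercivity. By
uniqueness, $u$ is already that minimizer, so $\E_s[p_s]=v(s,x_s)$. Thus $u$ is the feedback control in Assumption \ref{as:field}.

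This argument uses that $V$ and the minimizer are Borel in $(t,\omega,x)$. For Lipschitz $f_0$ and $g$, the functional $J$ is continuous in $u$. We can then
minimize over a countable dense set of controls, and strong convexity makes near-minimizers converge. General convex costs are increasing limits of Lipschitz
convex ones. By weak compactness and lower semicontinuity, the values then converge and the minimizers converge weakly.

\textit{3) Integrability}. In (d), the adjoint vector is bounded, and hence so is $v$. In (a)--(c), convexity gives
$|v(t,0)|\le\sup_{|x|\le1}V(t,x)-V(t,0)$. We bound $V$ from above with the control $u=0$, and from below with the affine minorants of $f_0$ and $g$. This
gives $|v(t,0)|\le\E_t[\Xi]$, so $\sup_t|v(t,0)|$ has all moments. Assumption \ref{as:int} follows when $L$ is constant. In (c), every block $I$ that does not
end a flow interval satisfies $|I|\sup_I\lambda=c/C$, and the assumption follows from Lemma \ref{lem:fbm}(a) and (c).

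\textit{4) Case (e)}. The Hamilton--Jacobi--Bellman equation is uniformly parabolic and semilinear, with at most quadratic growth in the gradient. By
\cite[Chapter V, Theorem 8.1]{LSU}, it has a bounded classical solution with bounded first and second derivatives in $x$. By It\^o's formula, this solution is $V$
and the associated bounded Lipschitz feedback is optimal. The identity $\E_t[p_t]=-\nabla V(t,x)$ follows as in 2), and $L$ is constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
The upper bounds follow from (i) and (ii) by averaging. For the lower bound, take $n=m=1$, $U=\R$, $T=2$, $x_0=0$, $f=u^2/2$ and
\[
\dd x_t=u_t\dd t+\dd B_t,\qquad B_t=(t-1)_+\,\xi(W_1),
\]
where $\xi:\R\to[-1,1]$ is an unknown Borel function. Let $a=\E[\xi(W_1)]$. For $g(x)=x$ we have $J^*=a-1$, and for $g(x)=x^2/2$ we have $v(0,0)=-a/3$. By
Proposition \ref{prop:examples}(a), the assumptions hold uniformly in $\xi$.

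Each operation in Definition \ref{def:cost} can be simulated with at most one evaluation of $\xi$. An algorithm for either task thus computes the integral $a$ with
root mean square error $3\eps$. By Bakhvalov's lower bound \cite[Section 2.2]{Novak}, an adaptive randomized algorithm that integrates all Borel functions bounded by
$1$ to this accuracy needs at least of order $\eps^{-2}$ evaluations on average, in the worst case.
\end{proof}

\section{Conclusion and outlook}\label{sec:conclusion}

Along a Lipschitz field of extremals, the pathwise adjoint equation and a conditional simulator are enough to compute the optimal value over all non-anticipative
controls, without bias and at the same order of cost as a single expectation. With one more derivative, the same holds for the mean adjoint vector that determines
the optimal feedback.

Three questions remain. First, our parameters were chosen to keep the proofs short, and we have not tested the method numerically. The correction in
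Section \ref{sec:unbiased} uses only the adaptedness, moments and cost of the solver, so it could be combined with more practical ones. Second, we do not know whether
the factor $n^\delta$ and the extra derivative in Theorem \ref{thm:main}(ii) are necessary. Third, we have not treated the terminal expectation constraints of
\cite{Lew}, a controlled noise coefficient, or the discretization of the uncontrolled flow.

\appendix
\section{Additional proofs: fractional noise}

Let $H\in(\frac13,\frac12)$. We use the representation of fractional Brownian motion in which $B$ and $W$ generate the same filtration \cite[Chapter 5]{Nualart}:
\begin{equation}\label{eq:fbm}
B_r=\int_0^rK_H(r,s)\dd W_s,\qquad
-\partial_rK_H(r,s)=\mathsf k(r,s):=c_H(s/r)^{\frac12-H}(r-s)^{H-\frac32},\quad c_H>0 .
\end{equation}
Fix $\beta\in(\frac12-H,\frac12)$ and set $\alpha=\beta+H-\frac12>0$. The integral can be defined pathwise, as a linear map from $\beta$-H\"older paths to continuous
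paths \cite{Picard}. We write $\|\cdot\|_{\beta,I}$ for the H\"older seminorm on $I$, and define
\[
\lambda_t=\inf\big\{\lambda\ge1:\ |W_t-W_s|\le\lambda^\alpha(t-s)^\beta+\lambda^{H+\frac12}(t-s)\ \text{ for all }s\le t\big\}.
\]
The proof below shows that the memory of the noise has a bounded effect over a time $1/\lambda_t$.

\begin{lemma}[The time scale of the memory]\label{lem:fbm}
The process $\lambda$ is continuous and adapted, with $\lambda_0=1$. Moreover:
\begin{enumerate}[label=(\alph*)]
\item $\E_t[(\lambda^*_{t,T})^j]\le C_j\lambda_t^j$ for every $j\ge1$.
\item $\E_t[\sup|\Phi_{t,s}|^2]\le C$, where the supremum is over $t\le s\le(t+1/\lambda_t)\wedge T$.
\item For each $c\in(0,1]$, the size of any family of non-overlapping compact intervals $I$ with $|I|\sup_I\lambda=c$ is bounded by one random variable with all
exponential moments.
\end{enumerate}
\end{lemma}

\begin{proof}
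For $s<t$, let $\lambda(s,t)\ge0$ be the value that gives equality in the definition of $\lambda_t$. It is continuous in $(s,t)$. It extends continuously by zero to
the diagonal, because $W$ is H\"older continuous of some order larger than $\beta$. Thus $\lambda_t=1\vee\max_{s\le t}\lambda(s,t)$ is continuous.

(a) Splitting an increment at time $t$ shows that $\lambda_s^\alpha\le\lambda_t^\alpha+\|W\|_{\beta,[t,T]}$ for $s\ge t$. The last term is independent of the past and
has all moments.

(b) Let $\vartheta_t(\omega)$ be the image of the stopped path $\omega_{\cdot\wedge t}$ under the map \eqref{eq:fbm}. For $r>t$, integration by parts gives
\[
\vartheta_t'(r)=-\int_0^t(W_t-W_s)\,\partial_s\mathsf k(r,s)\dd s .
\]
We have $\mathsf k(r,0)=0$ and $\partial_s\mathsf k\ge0$. We insert the definition of $\lambda_t$, integrate by parts again, and use
$\mathsf k(r,s)\le c_H(r-s)^{H-3/2}$. This gives
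\[
|\vartheta_t'(r)|\le\int_0^t\Big(\beta\lambda_t^\alpha(t-s)^{\beta-1}+\lambda_t^{H+\frac12}\Big)\mathsf k(r,s)\dd s
\le C\Big(\lambda_t^\alpha(r-t)^{\alpha-1}+\lambda_t^{H+\frac12}(r-t)^{H-\frac12}\Big).
\]
Hence $\vartheta_t$ has total variation at most $C$ on the window $[t,(t+1/\lambda_t)\wedge T]$.

Choose $r_0\ge1$ such that $\mathcal O=\{\|W\|_{\beta,[0,T]}\le r_0\}$ has probability at least $\frac12$. For $\omega''\in\mathcal O$ we have
$\lambda_t(\omega'')\le r_0^{1/\alpha}$, so $\vartheta_t(\omega'')$ has variation at most $C$ on all of $[t,T]$. By linearity,
\[
B(\omega\otimes_t\omega')-B(\omega''\otimes_t\omega')=\vartheta_t(\omega)-\vartheta_t(\omega'').
\]
The natural lift is the almost sure limit of the lifts of dyadic interpolations \cite{CQ}, and Young translation is continuous \cite[Section 9.4]{FV}. So, for almost
every $(\omega',\omega'')$, the two lifts on $[t,T]$ differ by the translation by this path of bounded variation.

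On the window, $\Phi(\omega\otimes_t\omega')$ therefore solves a linear equation driven by $\mbB(\omega''\otimes_t\omega')$, with a drift matrix whose $L^1$ norm is at
most $C$. Let $N''$ be the size of the greedy partition of this driver. Variation of constants on each of its intervals gives $\sup|\Phi_{t,s}|\le Ce^{CN''}$. We integrate
over $\omega'$ and average over $\omega''\in\mathcal O$. When $\omega''$ is unrestricted, $\omega''\otimes_t\omega'$ is a Wiener path. Hence
$\E_t[\sup|\Phi_{t,s}|^2]\le2C^2\,\E[e^{2CN''}]$, which is finite by \cite{CLL,FR}.

(c) We use Gaussian isoperimetry, as in \cite{CLL}. Suppose that $W=\omega''+\int_0^\cdot\psi_s\dd s$ with $\omega''\in\mathcal O$ and $\psi\in L^2$. Let $I$ be an
interval of the family, and choose $t\in I$ with $\lambda:=\lambda_t=c/|I|$. At most $T(2r_0)^{1/\alpha}/c$ intervals have $\lambda^\alpha\le2r_0$.

For the others, $\lambda>1$, so equality holds in the definition of $\lambda_t$ for some $s<t$. With $a=\lambda(t-s)$, we get
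$|\int_s^t\psi|\ge\lambda^{H-1/2}(\frac12a^\beta+a)$. By the Cauchy--Schwarz inequality and $\beta<\frac12$,
\[
\int_s^t|\psi|^2\ge\lambda^{2H}\,\frac{(\frac12a^\beta+a)^2}a\ge\frac14\lambda^{2H}\max(1,a).
\]
The interval $[s,t]\cup I$ has length at most $2\max(1,a)/\lambda$. The uncentered maximal function $\mathcal M$ of $|\psi|^2$ is thus at least $\lambda^{2H+1}/8$ on $I$, and
\[
\int_I\mathcal M^{1/(2H+1)}\ge c/8 .
\]
Since $1/(2H+1)<1$, the weak $(1,1)$ maximal inequality gives $\int_0^T\mathcal M^{1/(2H+1)}\le C\|\psi\|_{L^2}^{2/(2H+1)}$. The family therefore has at most
$C_c(1+\|\psi\|_{L^2}^{2/(2H+1)})$ members.

By Borell's inequality, such a decomposition of $W$ with $\|\psi\|_{L^2}\le r$ exists outside an event of probability at most $e^{-r^2/2}$. The size of the family is thus bounded
by a variable whose tail at $j$ is at most $C\exp(-j^{1+2H}/C)$. Since $1+2H>1$, all its exponential moments are finite.
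\end{proof}

\end{document}
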